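# Power variations of stationary increments Lévy moving averages whose kernel is singular on an arbitrary bounded set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $p$th power variation of the $k$th order increments of a stationary increments moving average, driven by a symmetric pure jump Lévy process with locally $p$-summable jumps. Ljungdahl and Podolskij found its limits for kernels with finitely many power singularities. Here the kernel $g$ is any locally $p$-integrable function that, near infinity, is $C^k$ with $|g^{(k)}|$ non-increasing. We normalise the statistic by means of the local $L^p$-norm of the $k$th differences of $g$. It is then tight, and each stable subsequential limit is a weighted sum of $p$th powers of the jumps plus a term in which the jumps interact through a compact abelian group. We give a necessary and sufficient condition for all limits to be such weighted sums alone. For $p>1$ we determine exactly which limits occur. For finitely many singularities we recover the theorem of Ljungdahl and Podolskij under weaker hypotheses.

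## 1 Introduction

Power variations are a basic tool for extracting the small scale behaviour of a process from high frequency data. For Lévy driven moving averages their limit theory was developed by Basse-O'Connor, Lachièze-Rey and Podolskij [5, 7]. The model is
$$X_t=\int_{-\infty}^t\big(g(t-s)-g_0(-s)\big)\,dL_s,\qquad t\ge0. \tag{1.1}$$
Here $L$ is a two-sided symmetric Lévy process on $(\Omega,\mathcal F,\mathbb P)$ with no Gaussian part and Lévy measure $\nu\ne0$, and $g,g_0$ are Borel functions that vanish on $(-\infty,0)$. We always assume that the integrals in (1.1) exist. For $k\in\mathbb N$ and $p>0$ put
$$\Delta^n_{i,k}X=\sum_{j=0}^k(-1)^j\binom kjX_{(i-j)/n},\qquad V_n=\sum_{i=k}^n|\Delta^n_{i,k}X|^p .$$
Let $\beta=\inf\{r\ge0:\int_{-1}^1|x|^r\nu(dx)<\infty\}$ be the Blumenthal–Getoor index. Let $(T_m)$ enumerate the jump times of $L$, and let $(U_m)$ be i.i.d. uniform on $[0,1]$ and independent of $\mathcal F$. We write $\xrightarrow{\mathcal L-s}$ for $\mathcal F$-stable convergence in law [1].

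Ljungdahl and Podolskij [13] treated kernels with several singularities under the following two conditions.

**Assumption (B):** There are points $0=\theta_0<\dots<\theta_l$, exponents $\alpha_z$ and constants $c_z\neq0$ such that $g$ is $C^k$ off these points and
$$g(t)\sim c_z|t-\theta_z|^{\alpha_z},\qquad g^{(k)}(t)=O(|t-\theta_z|^{\alpha_z-k})\qquad\text{as }t\to\theta_z .$$
Limits at $\theta_0$ are taken from the right. Near infinity, $|g^{(k)}|$ is non-increasing.

**Assumption (W):** For some $w\in(0,2]$ we have $\nu(|x|\ge t)=O(t^{-w})$ as $t\to\infty$, the function $g-g_0$ is bounded and in $L^w$, and $g',g^{(k)}$ are in $L^w$ near infinity. If $w=1$, then $g^{(k)}\log|g^{(k)}|$ is integrable near infinity.

Set $\alpha=\min_z\alpha_z$, $\mathcal A=\{z:\alpha_z=\alpha\}$ and $q_{k,\alpha}=\prod_{j=0}^{k-1}(\alpha-j)$. Let $h_{k,z}(x)=\sum_{j=0}^k(-1)^j\binom kj|x-j|^{\alpha_z}$, where for $z=0$ only the terms with $j<x$ are kept.

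**Theorem 1.1** ([13, Theorem 2.2]). *Assume (B) with $\alpha>0$, (W), $\beta<2$ and $p>\beta$.*

*(i) If $\max_z\alpha_z<k-1/p$, then along any subsequence on which the fractional parts $\{n\theta_z\}$, $z\in\mathcal A$, have limits $\eta_z$,*
$$n^{\alpha p}V_n\xrightarrow{\mathcal L-s}\sum_{z\in\mathcal A}|c_z|^p\sum_{T_m\in[-\theta_z,1-\theta_z]}|\Delta L_{T_m}|^p\sum_{r\in\mathbb Z}|h_{k,z}(r+U_m-\eta_z)|^p. \tag{1.2}$$

*(ii) If all $\alpha_z$ equal $k-1/p$, each $g(t)/|t-\theta_z|^\alpha$ is $C^k$ on a prescribed neighbourhood of $\theta_z$, and $1/p+1/w>1$, then*
$$\frac{n^{\alpha p}}{\log n}V_n\xrightarrow{\mathbb P}|q_{k,\alpha}|^p\sum_{z\in\mathcal A}|c_z|^p(1+\mathbf 1_{\{z\ge1\}})\sum_{T_m\in[-\theta_z,1-\theta_z]}|\Delta L_{T_m}|^p. \tag{1.3}$$

In (1.2) we have replaced the variable $U_m$ of [13] by $1-U_m$. The case $l=0$ is due to [5, 7]. The results of [5] have been extended to stochastic volatility [3], to other functionals [4], and to random fields, with negative exponents allowed [6]. A Brownian counterpart of Theorem 1.1 appears in [10]. In all these papers the kernel behaves like a power at its singularities.

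Our aim is to remove every local regularity assumption on $g$. The kernel may be singular on a Cantor set, or nowhere differentiable on an interval. In this generality the jumps need not contribute separately, as they do in (1.2) and (1.3). Under the tail condition and the normalisation of Section 2, we find the form of all subsequential limits and decide when the jumps do contribute separately. For $p>1$ we show that our list of limits cannot be shortened. Applied to (B), the results show that (W), the condition $1/p+1/w>1$ and all restrictions on the non-minimal exponents can be deleted from Theorem 1.1.

The proofs use several known ideas. The separation of large and small jumps follows [5, 13]. Oscillation and concentration are recorded by the generalised Young measures of DiPerna and Majda [9], and are separated by the inequality behind the Brezis–Lieb lemma [8]. The construction of a compact group from large Fourier coefficients is modelled on Szegedy's limits of functions on groups [16].

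Section 2 states the results and gives two examples. Section 3 contains the proofs.

## 2 Main results

We replace (B) and (W) by one condition.

**Assumption (G):** We have $\int_{-1}^1|x|^p\nu(dx)<\infty$. The kernel $g$ belongs to $L^p_{\rm loc}(\mathbb R)$ and is not a.e. zero. For some $A\in\mathbb N$, the restriction of $g$ to $[A,\infty)$ is $C^k$ and $|g^{(k)}|$ is non-increasing there.

The condition on $\nu$ holds whenever $p>\beta$ or $p\geq 2$. It is exactly the condition for $\sum_{s\in[0,1]}|\Delta L_s|^p$ to be finite. Put $B=A+1$ and
$$\nabla_nf(x)=\sum_{j=0}^k(-1)^j\binom kjf(x-j/n),\qquad g_n=\nabla_ng,\qquad a_n^*=n\int_0^B|g_n(x)|^pdx .$$
We have $a_n^*>0$. Otherwise $g$ would vanish a.e. on $[0,B]$, and hence on $\mathbb R$ by (G). Throughout, $(a_n)$ is a positive sequence with
$$\sup_n a_n^*/a_n<\infty. \tag{2.1}$$
For $u\in[0,1)$ and $j\in\mathbb Z$ define
$$\phi_n=(n/a_n)^{1/p}g_n,\qquad \phi_{n,u}(j)=\phi_n\Big(\frac{j+u}n\Big),\qquad \Sigma_n(u,\cdot)=\frac1n\sum_{j=0}^{nB-1}|\phi_{n,u}(j)|^p\delta_{j/n}.$$
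The measure $\Sigma_n(u,\cdot)$ describes the delays with which a single jump, occurring $u/n$ before a grid point, is seen by $V_n/a_n$.

Let $\mathbb T=\mathbb R/\mathbb Z$ and $e(x)=\exp(2\pi\mathrm ix)$. Compact groups carry their Haar probability measure. A *profile* is a triple $(\Pi,H,\psi)$ such that:

- $\Pi(u,\cdot)$, $u\in[0,1]$, is a measurable family of finite measures on $[0,A]$;
- $H$ is a compact metrisable abelian group that is monothetic, that is, has a dense cyclic subgroup;
- $\psi(u,x,y,\xi)$ is a real Borel function on $[0,1]\times\mathbb R\times H\times\mathbb T$, equal to $0$ for $x<0$ and to $\lambda g^{(k)}(x)$ for $x>A$, where $\lambda\ge0$ is a constant;
- the *mass* $\int_0^1\Pi(u,[0,A])\,du+\int_{\{x\le B\}}|\psi|^p$ is finite.

Put $\bar\psi=\int_{\mathbb T}\psi\,d\xi$. The profile is *centred* if $\lambda=0$ and $\int_H\bar\psi(u,x,y)\,dy=0$ for a.e. $(u,x)$.

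Let $\tau$, $(Y_m)_{m\ge0}$ and $(\xi_m)_{m\ge1}$ be uniform on $[0,1]$, $H$ and $\mathbb T$ respectively. They are independent of each other, of $(U_m)$ and of $\mathcal F$. Let $\mathbb E^*$ denote integration over $\tau$, $Y_0$ and $(\xi_m)$ only. With a profile we associate the variable
$$\mathcal V=\sum_{m\ge1}|\Delta L_{T_m}|^p\,\Pi\big(U_m,[-T_m,1-T_m]\big)+\mathbb E^*\Big|\sum_{m\ge1}\Delta L_{T_m}\,\psi(U_m,\tau-T_m,Y_0-Y_m,\xi_m)\Big|^p. \tag{2.2}$$
The second series is a limit in probability of symmetric truncations, and $\mathcal V$ is finite a.s.; see Section 3.2. The first term comes from concentration of $\phi_n$ on small sets. The second comes from the rest of $\phi_n$: the group $H$ carries its almost periodic oscillations, and $\xi$ carries the others.

**Theorem 2.1.** *Assume (G) and (2.1). Every subsequence has a further subsequence along which*
$$V_n/a_n\xrightarrow{\mathcal L-s}\mathcal V$$
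*for some profile of mass at most $\sup_na_n^*/a_n$.*

We call a limit a *jump sum* if it has the same $\mathcal F$-conditional law as $\sum_m|\Delta L_{T_m}|^pW(T_m,U_m)$ for some Borel function $W\ge0$. The limits in Theorem 1.1 are jump sums. The relevant condition on the kernel is the following.

**Condition (J):** If $p\ne2$, then $\phi_n\to0$ in Lebesgue measure on $[0,B]$. If $p=2$, then
$$\sup_{\vartheta\in\mathbb T}\int_0^1\Big|\frac1n\sum_{j=0}^{nB-1}\phi_{n,u}(j)e(j\vartheta)\Big|\,du\to0 .$$

For $p=2$, convergence to $0$ in measure implies convergence in $L^1[0,B]$. It is therefore sufficient for (J) for every $p$.

**Theorem 2.2.** *Assume (G) and (2.1), and let $n$ run through a given subsequence.*

*(i) All stable subsequential limits of $V_n/a_n$ are jump sums if and only if (J) holds.*

*(ii) If (J) holds and the random measures $\Sigma_n(U_1,\cdot)$ converge in law to $\Sigma(U_1,\cdot)$ for the weak topology, then*
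$$V_n/a_n\xrightarrow{\mathcal L-s}\sum_m|\Delta L_{T_m}|^p\,\Sigma\big(U_m,[-T_m,1-T_m]\big).$$

For $p>1$ we can say exactly which limits occur. Let $\mathcal C$ be the Banach space of continuous functions on $\mathbb R$ that vanish outside $[0,A]$.

**Theorem 2.3.** *Let $p>1$ and assume (G).*

*(i) If $g$ belongs to the Sobolev space $W^{k,p}((-1,B))$, then*
$$n^{kp-1}V_n\xrightarrow{\mathbb P}\int_0^1\Big|\int_{-\infty}^tg^{(k)}(t-s)\,dL_s\Big|^pdt .$$

*(ii) Otherwise, under (2.1), the profiles in Theorem 2.1 can be taken centred. If moreover $\limsup_nn^k|g_n(x)|<\infty$ for a.e. $x$, then (J) holds.*

*(iii) Take $g_0=0$ and $a_n=a_n^*$. There is a dense $G_\delta$ set of kernels $g\in\mathcal C$ with the following property: for every centred profile of mass at most $1$, some subsequence of $V_n/a_n^*$ converges stably to $\mathcal V$.*

Thus, for $p>1$, the limits of $V_n/a_n^*$ that arise from kernels outside $W^{k,p}$ are precisely those of the centred profiles of mass at most $1$. By (ii), such a kernel produces only jump sums if it is $C^k$ off a closed null set. Part (i) is the analogue of [5, Theorem 1.1(iii)].

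We now return to finitely many singularities.

**Corollary 2.4.** *Assume (B) with $\alpha>-1/p$, and $\int_{-1}^1|x|^p\nu(dx)<\infty$.*

*(i) If $\alpha<k-1/p$, then (1.2) holds along any subsequence on which $\{n\theta_z\}\to\eta_z$ for $z\in\mathcal A$.*

*(ii) If $\alpha=k-1/p$ and $|t-\theta_z|^{1/p}|g^{(k)}(t)|\to|c_zq_{k,\alpha}|$ as $t\to\theta_z$ for each $z\in\mathcal A$, then (1.3) holds.*

By Leibniz' rule, the smoothness hypothesis of Theorem 1.1(ii) implies the hypothesis on $g^{(k)}$ in (ii). So the corollary contains Theorem 1.1.

In the next two examples $k=1$, and $p>0$ is any power with $\int_{-1}^1|x|^p\nu(dx)<\infty$.

**Example 2.5** (Cantor kernel). Let $g$ be the distribution function of the middle-third Cantor measure $\mu_C$, and let $g_0=\mathbf 1_{[0,\infty)}$. As $r\to\infty$,
$$2^{r(p-1)}V_{3^r}\xrightarrow{\mathcal L-s}\sum_m|\Delta L_{T_m}|^p\big(g(U_m)^p+(1-g(U_m))^p\big)\,\mu_C([-T_m,1-T_m]).$$

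**Example 2.6** (Weierstrass kernel). Let $g(x)=\mathbf 1_{[0,1]}(x)\sum_{i\ge0}2^{-i\alpha}\sin(2\pi2^ix)$ with $0<\alpha<1$, and let $g_0=0$. Let $H$ be the group of $2$-adic integers and put
$$\Psi(u,y)=\sum_{q\ge1}2^{q\alpha}\Big(\sin\frac{2\pi(y+u)}{2^q}-\sin\frac{2\pi(y+u-1)}{2^q}\Big),\qquad y\in H,$$
where $y$ is read modulo $2^q$ in the $q$th term. Along $n=2^r$,
$$n^{\alpha p-1}V_n\xrightarrow{\mathcal L-s}\int_0^1\!\!\int_H\Big|\sum_{T_m\in[t-1,t]}\Delta L_{T_m}\Psi(U_m,y-Y_m)\Big|^pdy\,dt .$$
This limit is not a jump sum, even for $p=2$. The dyadic variation of deterministic functions of this type is studied in [15].

**Remark 2.7.** Let $a_n=a_n^*$. The profiles constructed below have mass $1$ if the variables $\Sigma_n(U_1,[0,B])$ are uniformly integrable. In general mass can be lost, and the limit can be $0$. We do not study normalisations of smaller order than $a_n^*$.

## 3 Proofs

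The letter $C$ stands for constants that do not depend on $n$. We write $\|\cdot\|_p$ for the norm of $L^p[0,B]$ and $t_n=\lceil nt\rceil/n$. We often use that $(\int|f|^p)^{1/(p\vee1)}$ satisfies the triangle inequality. We first treat finitely many jumps, then add the small jumps and the remote past, and finally prove the converse statements.

If $g$ is $C^k$ on $[x-k/n,x]$, the mean value theorem gives
$$n^kg_n(x)=g^{(k)}(x')\quad\text{for some }x'\in[x-k/n,x]. \tag{3.1}$$
Write $\phi_n=\lambda_nn^kg_n$ with $\lambda_n=(n^{1-kp}/a_n)^{1/p}$. Note that $\|\phi_n\|_p^p=a_n^*/a_n$ is bounded. If $g^{(k)}(A)\ne0$, then $(\lambda_n)$ is bounded by (3.1), and we pass to a subsequence with $\lambda_n\to\lambda$. If $g^{(k)}(A)=0$, then $g^{(k)}=0$ on $[A,\infty)$ and we put $\lambda=0$. In both cases $\phi_n-\lambda g^{(k)}\to0$ uniformly on $[A+k/n,B]$.

Let $S_1,S_2,\dots$ be i.i.d. uniform on $(-A,1]$, independent of the auxiliary variables of Section 2, and put $\psi_m=\psi(U_m,\tau-S_m,Y_0-Y_m,\xi_m)$. The main step is the following.

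**Proposition 3.1.** *Every subsequence has a further subsequence, and a profile of mass at most $\sup_n\|\phi_n\|_p^p$, with the following property. For all $d\ge0$, $\zeta\in\mathbb R^d$ and $f\in L^p[0,1]$, jointly in law with $(S_1,\dots,S_d)$,*
$$\int_0^1\Big|f(t)+\sum_{m\le d}\zeta_m\phi_n(t_n-S_m)\Big|^pdt\ \xrightarrow{d}\ \sum_{m\le d}|\zeta_m|^p\Pi(U_m,[-S_m,1-S_m])+\mathbb E^*\Big|f(\tau)+\sum_{m\le d}\zeta_m\psi_m\Big|^p. \tag{3.2}$$

### 3.1 Proof of Proposition 3.1

#### 3.1.1 The group

Let $\overline{\mathbb R}=\mathbb R\cup\{\infty\}$ be the one-point compactification, and let $\mathcal D$ be a countable dense subset of $C(\overline{\mathbb R})$. Put $N=n(B+1)$ and $\mathbb J_n=\{-n,\dots,nB-1\}$. For $b\in\mathcal D$ and $\vartheta\in N^{-1}\mathbb Z/\mathbb Z$ define
$$\hat b_{n,u}(\vartheta)=\frac1N\sum_{j\in\mathbb J_n}b(\phi_{n,u}(j))e(-j\vartheta).$$
List these $N$ frequencies as $\omega_n^{b,1},\dots,\omega_n^{b,N}$ in decreasing order of $\int_0^1|\hat b_{n,u}(\vartheta)|^2du$, and put $\omega^{b,r}_n=0$ for $r>N$. Parseval's identity gives
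$$\int_0^1|\hat b_{n,u}(\omega_n^{b,r})|^2du\le\|b\|_\infty^2/r,\qquad r\le N. \tag{3.3}$$
Let $\Gamma\subset\mathbb T^{\mathbb N}$ be any countable group containing all the sequences $\omega^{b,r}=(\omega_n^{b,r})_n$.

Represent points of $\mathbb T$ in $(-1/2,1/2]$. By a diagonal argument we may assume that, for each $\omega\in\Gamma$, the sequence $\omega_n$ converges in $\mathbb T$, and that either $n|\omega_n|\to\infty$ or $n\omega_n$ has a finite limit $\ell(\omega)$. The sequences of the second kind form a subgroup $\Gamma_0$, on which $\ell$ is additive. Since $\mathbb R$ is divisible, $\ell$ extends to a homomorphism $\Gamma\to\mathbb R$.

Let $G$ be the compact dual of the discrete group $\Gamma$, and let $H\subset G$ be the annihilator of $\Gamma_0$. Define points $\gamma_n\in G$ and characters $\chi_\omega$ of $\mathbb R\times G$ by
$$\langle\gamma_n,\omega\rangle=e(\omega_n-\ell(\omega)/n),\qquad\chi_\omega(x,y)=e(\ell(\omega)x)\langle y,\omega\rangle .$$
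Then $\chi_\omega(j/n,j\gamma_n)=e(j\omega_n)$. The distance from $\omega_n-\ell(\omega)/n$ to $\mathbb Z$, multiplied by $n$, tends to $0$ if $\omega\in\Gamma_0$ and to $\infty$ otherwise. Summing a geometric series, we get $n^{-1}\sum_{j/n\in I}\langle j\gamma_n,\omega\rangle\to|I|\mathbf 1_{\{\omega\in\Gamma_0\}}$ for each bounded interval $I$. Hence
$$\frac1n\sum_{j/n\in I}\delta_{(j/n,j\gamma_n)}\to\mathbf 1_I(x)\,dx\,dy\quad\text{weakly}, \tag{3.4}$$
where $dy$ is the Haar measure of $H$.

We check that $H$ is monothetic, following [11]. Its dual is $\Gamma/\Gamma_0$. The homomorphism $\omega\mapsto\lim\omega_n$ is injective on the torsion subgroup of $\Gamma/\Gamma_0$, because $q\omega\in\Gamma_0$ with $q\in\mathbb N$ and $\omega_n\to0$ force $\omega\in\Gamma_0$. Extend its restriction to the torsion subgroup to a homomorphism $\Gamma/\Gamma_0\to\mathbb Q/\mathbb Z$, and pair it with the natural map into $(\Gamma/\Gamma_0)\otimes\mathbb Q$. This embeds $\Gamma/\Gamma_0$ in $\mathbb Q/\mathbb Z\oplus\mathbb Q^{(\mathbb N)}$, and hence in $\mathbb T$. An injective character of $\Gamma/\Gamma_0$ is an element of $H$ with dense multiples.

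#### 3.1.2 The profile

On the compact space $[-1,B]\times G\times\overline{\mathbb R}$, with coordinates $(x,y,v)$, put
$$\mu_{n,u}=\frac1n\sum_{j\in\mathbb J_n}\delta_{(j/n,\,j\gamma_n,\,\phi_{n,u}(j))},\qquad M_{n,u}=(1+|v|^p)\mu_{n,u}.$$
The random measures $M_{n,U_1}$ have bounded expected mass. Along a subsequence they therefore converge in law, and we realise the limit as $M_{U_1}$ for a measurable family $(M_u)$. Define
$$\mu_u=(1+|v|^p)^{-1}M_u,\qquad\Pi(u,dx)=M_u(dx\times G\times\{\infty\}).$$
The measure $\mu_u$ does not charge $\{v=\infty\}$. It is a continuous function of $M_u$, so by (3.4) its $(x,y)$-marginal is $dx\,dy$ for a.e. $u$. Disintegrate $du\,\mu_u$ with respect to $(u,x,y)$. Let $\psi(u,x,y,\cdot)$ be the quantile function of the conditional law of $v$, identifying $\mathbb T$ with $[0,1)$.

Since $\phi_n=0$ on $(-\infty,0)$ and $\phi_n-\lambda g^{(k)}\to0$ uniformly on $[A+k/n,B]$, the measures $\Pi(u,\cdot)$ live on $[0,A]$. For the same reason we may take $\psi=0$ for $x<0$ and $\psi=\lambda g^{(k)}(x)$ for $x>A$. By continuous mapping,
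$$\Sigma_n(U_1,dx)\xrightarrow{d}\Pi(U_1,dx)+\mathbf 1_{[0,B]}(x)\Big(\iint|\psi(U_1,x,y,\xi)|^pdy\,d\xi\Big)dx. \tag{3.5}$$
Fatou's lemma now gives the bound on the mass. Bounded convergence gives
$$\int_0^B1\wedge|\phi_n(x)|\,dx\to\int_{\{x\le B\}}1\wedge|\psi|. \tag{3.6}$$
If $p>1$, then for every continuous $\varphi:[-1,B]\times G\to\mathbb C$,
$$\int_0^1\Big|\frac1n\sum_{j\in\mathbb J_n}\varphi(j/n,j\gamma_n)\phi_{n,u}(j)\Big|du\to\int_0^1\Big|\int_0^B\!\!\int_H\varphi(x,y)\bar\psi(u,x,y)\,dy\,dx\Big|du. \tag{3.7}$$
Indeed, $v/(1+|v|^p)$ is continuous on $\overline{\mathbb R}$ and vanishes at $\infty$, and the sums on the left are bounded in $L^p(du)$.

#### 3.1.3 Joint behaviour of several translates

For a uniform variable $S$ on $(-A,1]$, the variables $j=\lceil nS\rceil$ and $u=j-nS$ are independent and uniform on $\{-nA+1,\dots,n\}$ and $[0,1)$. Moreover $\phi_n(i/n-S)=\phi_{n,u}(i-j)$, and $i-j\in\mathbb J_n$ for $1\le i\le n$. By (3.4) and Skorokhod's representation theorem we may work with independent pairs $(j_m,u_m)$ of this law, depending on $n$, such that
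$$(j_m/n,\ j_m\gamma_n,\ M_{n,u_m})\to(S_m,Y_m,M_{U_m})\quad\text{a.s.}$$
It suffices to prove (3.2) in probability in this representation.

Put $v_{m,i}=\phi_{n,u_m}(i-j_m)$, and $\bar b=\int b(\psi)\,d\xi$ for $b\in\mathcal D$. We claim that for $b_1,\dots,b_d\in\mathcal D$ and continuous $\varphi:[0,1]\times G\to\mathbb C$,
$$\frac1n\sum_{i=1}^n\varphi(i/n,i\gamma_n)\prod_{m\le d}b_m(v_{m,i})\xrightarrow{\mathbb P}\int_0^1\!\!\int_H\varphi(t,y)\prod_{m\le d}\bar b_m(U_m,t-S_m,y-Y_m)\,dy\,dt. \tag{3.8}$$
For $d=0$ this is (3.4). For $d=1$ it follows from $\mu_{n,u_1}\to\mu_{U_1}$ after the substitution $j=i-j_1$, since the $x$-marginal of $\mu_{U_1}$ has no atoms.

Suppose that (3.8) holds for $d-1$. Write $b=b_d$ and $\chi_r=\chi_{\omega^{b,r}}$, and fix $R\in\mathbb N$. Fourier inversion on $\mathbb J_n$ gives
$$b(\phi_{n,u}(j))=\sum_{r\le R}\hat b_{n,u}(\omega^{b,r}_n)\chi_r(j/n,j\gamma_n)+\rho_{n,u}(j),$$
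where the $N$-periodic function $\rho_{n,u}$ collects the terms with $R<r\le N$. For any numbers $|z_i|\le1$, two applications of Parseval's identity and (3.3) yield
$$\mathbb E\Big|\frac1n\sum_{i=1}^nz_i\rho_{n,u_d}(i-j_d)\Big|^2\le\frac N{nB}\sum_{R<r\le N}\int_0^1|\hat b_{n,u}(\omega_n^{b,r})|^2du\ \Big|\frac1n\sum_{i=1}^nz_ie(i\omega_n^{b,r})\Big|^2\le\frac CR .$$
The other factors in (3.8) are bounded and independent of $(j_d,u_d)$. So $\rho$ contributes at most $CR^{-1/2}$ in $L^2$.

For the remaining terms, note that a.s.
$$\hat b_{n,u_d}(\omega_n^{b,r})\to\hat b_r(U_d):=\frac1{B+1}\int_{-1}^B\int_H\bar b(U_d,x,y)\overline{\chi_r(x,y)}\,dy\,dx .$$
Each $\chi_r$ is a character, so we can apply the induction hypothesis to $\varphi\chi_r$. The terms with $r\le R$ thus converge to the right side of (3.8), with $\bar b_d$ replaced by $P_R(u,\cdot)=\sum_{r\le R}\hat b_r(u)\chi_r$.

By (3.4), the $\chi_r$ are orthonormal for the normalised measure on $[-1,B]\times H$. By Bessel's inequality, $P_R(u,\cdot)$ has an $L^2$-limit $P(u,\cdot)$. Letting $R\to\infty$ proves (3.8) with $P$ in place of $\bar b_d$.

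The same argument applies to the $d$th factor alone, for which the limit is known from the case $d=1$. Comparing the two limits for a countable dense set of $\varphi$, we find that a.s. $P$ and $\bar b_d$ agree at $(U_d,t-S_d,y-Y_d)$ for a.e. $(t,y)$. This proves (3.8).

#### 3.1.4 Conclusion

Let $Q_n=n^{-1}\sum_{i=1}^n\delta_{(i/n,v_{1,i},\dots,v_{d,i})}$, and let $Q$ be the law of $(\tau,\psi_1,\dots,\psi_d)$ under $\mathbb E^*$. By (3.8) and the Stone–Weierstrass theorem, $Q_n\to Q$ weakly in probability on $[0,1]\times\overline{\mathbb R}^d$. Since $Q$ lives on $[0,1]\times\mathbb R^d$, the convergence also holds on that space.

By the triangle inequality we may assume that $f$ is continuous, and replace $f(t)$ by $f(t_n)$. Put
$$D(t,v)=\Big|f(t)+\sum_m\zeta_mv_m\Big|^p-\sum_m|\zeta_mv_m|^p .$$
Apply the inequality $\big||a+b|^p-|a|^p\big|\le\varepsilon|a|^p+C_\varepsilon|b|^p$ with $a=\zeta_mv_m$, where $m$ maximises $|v_m|$. For each $\varepsilon>0$ this gives
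$$|D(t,v)|\le\varepsilon\sum_m|\zeta_mv_m|^p+C_\varepsilon\Big(1+\sum_{m<m'}|v_mv_{m'}|^{p/2}\Big).$$
We have $\mathbb E|v_{m,i}|^p\le\|\phi_n\|_p^p$. By independence, $\mathbb E|v_{m,i}v_{m',i}|^p\le C$ for $m\ne m'$. Hence $D$ is uniformly integrable with respect to the measures $\mathbb EQ_n$, and $\int D\,dQ_n\to\int D\,dQ$ in probability.

Finally, (3.5) holds a.s. in our representation. Its limit has a.s. no atom at $-S_m$ or $1-S_m$, because $S_m$ is independent of $U_m$. Therefore
$$\frac1n\sum_{i=1}^n|v_{m,i}|^p=\Sigma_n\big(u_m,(-j_m/n,1-j_m/n]\big)\to\Pi(U_m,[-S_m,1-S_m])+\mathbb E^*|\psi_m|^p .$$
Multiplying by $|\zeta_m|^p$, summing over $m$ and adding $\int D\,dQ_n$ gives (3.2). ∎

### 3.2 Proof of Theorem 2.1

We use Kunita's inequality [2, Theorem 4.4.23]. For $q\ge2$, the compensated integral of a deterministic $f$ against a Poisson measure of intensity $\varrho$ has $q$th absolute moment at most $C_q\big(\int|f|^qd\varrho+(\int f^2d\varrho)^{q/2}\big)$. All compensators below vanish by symmetry.

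**Lemma 3.2.** *Let $(E_m)$ be i.i.d. marks independent of $L$. There are finite constants $\kappa(K)$, with $\kappa(K)\to0$ as $K\to0$, such that*
$$\mathbb E\Big|\sum_{T_m\in(-A,1],\ |\Delta L_{T_m}|\le K}\Delta L_{T_m}f(T_m,E_m)\Big|^p\le\kappa(K)\int_{-A}^1\mathbb E|f(s,E_1)|^pds .$$
*When the right side is finite, the series is the $L^p$-limit of its restrictions to $|\Delta L_{T_m}|>\varepsilon$.*

*Proof.* It suffices to prove the bound for the restricted sums, since it then shows that they are Cauchy. For $p>2$, use Kunita's and Hölder's inequalities. For $p\le2$, condition on everything except the signs of the jumps. For independent random signs, $\mathbb E|\sum\pm b_m|^p\le(\sum b_m^2)^{p/2}\le\sum|b_m|^p$. This gives the bound with $\kappa(K)=\int_{|x|\le K}|x|^p\nu(dx)$. ∎

For large $K$, with high probability no jump in $(-A,1]$ exceeds $K$. We use this without comment when we deduce convergence in probability from Lemma 3.2.

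For the remote past, put $\sigma(s)=|g^{(k)}(-s)|$ for $s\le-A$, and
$$F_t=\int_{-\infty}^{-A}g^{(k)}(t-s)\,dL_s,\qquad F^n_t=\mathbf 1_{\{t_n\ge k/n\}}\int_{-\infty}^{-A}n^kg_n(t_n-s)\,dL_s .$$
Call a jump *$\varepsilon$-large* if either $T_m\in(-A,1]$ and $|\Delta L_{T_m}|>\varepsilon$, or $T_m\le-A$ and $|\Delta L_{T_m}|\sigma(T_m)>\varepsilon$. Call all other jumps *$\varepsilon$-small*.

**Lemma 3.3.** *The expected number of $\varepsilon$-large jumps is finite. The part of $F$ due to $\varepsilon$-small jumps tends to $0$ in $L^p(\Omega\times[0,1])$ as $\varepsilon\to0$. Moreover $F\in L^p[0,1]$ a.s., and $F^n\to F$ in $L^p[0,1]$ in probability.*

*Proof.* The integral $\Delta^1_{k,k}X=\int g_1(k-s)\,dL_s$ exists. By [14, Theorem 2.7] this implies $\iint1\wedge|xg_1(s)|^2\,\nu(dx)\,ds<\infty$. By (3.1), $|g_1(s)|\ge|g^{(k)}(s)|$ for $s\ge A+k$. Since $\sigma$ is bounded, we obtain
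$$\int_{-\infty}^{-A}\int1\wedge|x\sigma(s)|^2\,\nu(dx)\,ds<\infty .$$
This gives the first claim.

Let $|f|\le2\sigma$, $\varepsilon\le1$ and $q=p\vee2$. By Kunita's inequality, the part of $\int_{-\infty}^{-A}f\,dL$ due to $\varepsilon$-small jumps has $q$th absolute moment at most $C(I+I^{q/2})$, where
$$I=\int_{-\infty}^{-A}\int|xf(s)|^2\mathbf 1_{\{|x|\sigma(s)\le\varepsilon\}}\nu(dx)\,ds .$$
By (3.1), the integrands of $F_t$ and $F^n_t$ are bounded by $\sigma$, and their difference tends to $0$ pointwise for $t>0$. The other claims follow by dominated convergence, applied to this moment bound and, pathwise, to the finitely many large jumps. ∎

Let $\mathcal V(\mathcal N)$ denote (2.2) computed from a configuration $\mathcal N$ of jumps. It is the $p$th power of an $L^p$-norm, so for disjoint configurations
$$\big|\mathcal V(\mathcal N+\mathcal N')^{1/(p\vee1)}-\mathcal V(\mathcal N)^{1/(p\vee1)}\big|\le\mathcal V(\mathcal N')^{1/(p\vee1)}. \tag{3.9}$$
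The two lemmas, together with a direct computation of the expectation of the first term of (2.2), give
$$\mathbb E\,\mathcal V(\text{the }\varepsilon\text{-small jumps})\to0\quad\text{as }\varepsilon\to0. \tag{3.10}$$
In particular, $\mathcal V$ is well defined and finite.

**Lemma 3.4.** *Let $\phi_n,\tilde\phi_n$ be any functions vanishing on $(-\infty,0)$, with $\sup_n\|\phi_n\|_p<\infty$ and $\|\tilde\phi_n-\phi_n\|_p\to0$. If $(\phi_n)$ satisfies (3.2) for some profile, then*
$$\int_{(k-1)/n}^1\Big|\lambda F_t+\int_{-A}^1\tilde\phi_n(t_n-s)\,dL_s\Big|^pdt\xrightarrow{\mathcal L-s}\mathcal V .$$
*If $\lambda=0$, then (3.2) is needed only for $f=0$.*

*Proof.* For each $t\in(0,1]$ we have $\int_{-A}^1|\phi_n(t_n-s)|^pds\le\|\phi_n\|_p^p$, and likewise for $\tilde\phi_n-\phi_n$. By Lemma 3.2 we may therefore replace $\tilde\phi_n$ by $\phi_n$ and integrate over $[0,1]$.

First delete, on both sides, the jumps in $(-A,1]$ of modulus at most $\varepsilon$. List the remaining jumps in $(-A,1]$ in random order, and condition on their number, their sizes and $F$. Their times are then i.i.d. uniform. So (3.2) with $f=\lambda F$ gives convergence in law jointly with $F$ and these jumps. The truncated statistic is a function of these data, and hence the convergence is $\mathcal F$-stable [1].

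By Lemma 3.2, the part of the integrand due to the deleted jumps has $p$th moment at most $C\kappa(\varepsilon)$, uniformly in $n$ and $t$. By Lemma 3.2 and (3.9), the truncated limit tends to $\mathcal V$ in probability as $\varepsilon\to0$. Letting $n\to\infty$ and then $\varepsilon\to0$ proves the lemma. ∎

Since $\Delta^n_{i,k}X=\int g_n(i/n-s)\,dL_s$, we have
$$\frac{V_n}{a_n}=\int_{(k-1)/n}^1\Big|\lambda_nF^n_t+\int_{-A}^1\phi_n(t_n-s)\,dL_s\Big|^pdt. \tag{3.11}$$
By Lemma 3.3, $\lambda_nF^n\to\lambda F$ in $L^p[0,1]$ in probability; both vanish if $g^{(k)}(A)=0$. Theorem 2.1 now follows from Proposition 3.1 and Lemma 3.4. ∎

### 3.3 Proof of Theorem 2.2

**Lemma 3.5.** *For $p\neq2$, the variable $\mathcal V$ is a jump sum if and only if $\psi=0$ a.e. on $\{x\le B\}$. For $p=2$ the same holds with $\bar\psi$ in place of $\psi$. In these cases $\mathcal V=\sum_m|\Delta L_{T_m}|^p\Sigma(U_m,[-T_m,1-T_m])$, where $\Sigma$ is the right side of (3.5).*

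*Proof.* Suppose that the condition holds. Then $\lambda g^{(k)}$ vanishes on $(A,B)$, and hence on $(A,\infty)$. For $p\ne2$ the formula for $\mathcal V$ is immediate. For $p=2$, expand the square in the truncated series. The cross terms vanish on integrating over the $\xi_m$, and (3.9) and (3.10) let us remove the truncation.

Conversely, suppose that $\mathcal V$ has the conditional law of $\mathcal W=\sum_m|\Delta L_{T_m}|^pW(T_m,U_m)$. Fix $\varepsilon_0>0$ with $\nu(|x|>\varepsilon_0)>0$. Let $\mathcal N'$ consist of the jumps in $(-A,1]$ of modulus greater than $\varepsilon_0$, and let $\mathcal N''$ consist of all other jumps. For a.e. value of $\mathcal N''$, the laws of $\mathcal V(\mathcal N'+\mathcal N'')$ and $\mathcal W(\mathcal N'+\mathcal N'')$ over the marks agree for a.e. value of $\mathcal N'$.

The event that $\mathcal N''$ has no $\varepsilon$-large jump has positive probability, and is independent of the $\varepsilon$-small jumps. By (3.10) we can therefore choose values $\mathcal N''_r$ as above with $\mathcal V(\mathcal N''_r)\to0$ in probability. Since $\mathcal N'$ is empty with positive probability, also $\mathcal W(\mathcal N''_r)\to0$ in probability. By (3.9), $\mathcal V(\mathcal N')$ and $\mathcal W(\mathcal N')$ have the same law for a.e. $\mathcal N'$.

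Apply this to configurations of one and of two jumps, and use that $\mathcal W$ is additive and $\nu$ is symmetric. We find sizes $\zeta_1,\zeta_2\ne0$ such that, for both signs,
$$\mathcal V_1+\mathcal V_2+D^\pm\overset d=\mathcal V_1+\mathcal V_2,\qquad D^\pm=\mathbb E^*\big[|\zeta_1\psi_1\pm\zeta_2\psi_2|^p-|\zeta_1\psi_1|^p-|\zeta_2\psi_2|^p\big].$$
Here $\mathcal V_m$ is the value of $\mathcal V$ for a single jump of size $\zeta_m$ at time $S_m$. All these variables are integrable.

Let $p\ne2$. Taking expectations gives $\mathbb E(D^++D^-)=0$. We now use the equality case of Clarkson's inequality, as in [12]. The expression
$$|a+b|^p+|a-b|^p-2|a|^p-2|b|^p$$
vanishes if $ab=0$ and has the strict sign of $p-2$ otherwise; to see this, compare both parts with $2(a^2+b^2)^{p/2}$. Hence $\psi_1\psi_2=0$ a.s. Given $\tau$, the variables $\psi_1,\psi_2$ are i.i.d., so $\psi_1=0$ a.s. The density of $\tau-S_1$ is positive on $(-1,B)$, and the claim follows.

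Let $p=2$. Then $D^-=-D^+$, and averaging Laplace transforms over the two signs gives
$$\mathbb E\big[\exp(-\mathcal V_1-\mathcal V_2)(\cosh D^+-1)\big]=0 .$$
Thus $D^+=0$ a.s. This says that the i.i.d. random elements $\bar\psi(U_m,\cdot-S_m,\cdot-Y_m)$, $m=1,2$, of the separable space $L^2([0,1]\times H)$ are a.s. orthogonal. By continuity, each point in the support of their law is orthogonal to itself. So these elements vanish, and $\bar\psi=0$ a.e. on $\{x\le B\}$. ∎

Assume (J), and consider a profile constructed in Section 3.1. If $p\ne2$, then $\psi=0$ by (3.6). If $p=2$, apply (3.7) to $\varphi(x,y)=e(qx)\langle y,\omega\rangle$ with $q\in\mathbb Q$ and $\omega\in\Gamma$. Since $j\mapsto\varphi(j/n,j\gamma_n)$ is a character of $\mathbb Z$, the limit in (3.7) is $0$. Hence $\bar\psi=0$. By Lemma 3.5, every subsequential limit is the jump sum determined by the limit in (3.5). This proves (ii) and the sufficiency in (i).

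If (J) fails, pass to a subsequence on which the left side of (3.6), for $p\ne2$, or the supremum in (J), for $p=2$, is bounded away from $0$. For $p=2$, choose frequencies $\vartheta_n$ attaining half the supremum, and include $\vartheta=(\vartheta_n)$ in $\Gamma$. Then (3.6) gives $\psi\neq0$, or (3.7) with $\varphi=\chi_\vartheta$ gives $\bar\psi\ne0$. By Lemma 3.5 the resulting limit is not a jump sum. ∎

### 3.4 Proof of Theorem 2.3

#### 3.4.1 Parts (i) and (ii)

In (i), take $a_n=n^{1-kp}$. Then $\phi_n=n^kg_n$ is the convolution of $g^{(k)}$ with a probability density on $[0,k/n]$. Hence $\int_{-A}^1|\phi_n(t_n-s)-g^{(k)}(t-s)|^pds\to0$ uniformly in $t$. The claim follows from (3.11) and Lemmas 3.2 and 3.3.

In (ii), we have $\|n^kg_n\|_p\to\infty$. Otherwise a subsequence would converge weakly in $L^p((-1,B))$, and its limit would be the distributional derivative $g^{(k)}$. Hence $\lambda_n\to0$, which gives $\lambda=0$ and the assertion about (J). For $\varphi\in C_c^\infty((0,B))$, summing by parts $k$ times yields
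$$\int_0^1\Big|\frac1n\sum_j\varphi(j/n)\phi_{n,u}(j)\Big|du\le C\lambda_n\int_0^B|g(x)|\,dx\to0 .$$
By (3.7), the profile is centred. ∎

#### 3.4.2 Simple profiles

Call a profile *simple* if $\lambda=0$, the function $\psi$ is continuous on $[0,1]\times[0,A]\times H\times\mathbb T$, and $\Pi(u,\cdot)=\sum_z\pi_z(u)\delta_{\theta_z}$ with finitely many distinct $\theta_z\in(0,A)$ and continuous $\pi_z\ge0$. Let $\gamma\in H$ have dense multiples, and put $\varsigma=\sum_{r=0}^k\binom kr^p$. Define $\phi_n=\phi_n^{\rm o}+\phi_n^{\rm c}$ by
$$\phi^{\rm o}_{n,u}(j)=\mathbf 1_{\{0\le j<nA\}}\,\psi(u,j/n,j\gamma,\sqrt2j^2),$$
$$\phi^{\rm c}_{n,u}(j)=\sum_z\Big(\frac{n\pi_z(u)}\varsigma\Big)^{1/p}\sum_{r=0}^k(-1)^r\binom kr\mathbf 1_{\{j=\lfloor n\theta_z\rfloor+r\}} .$$

**Lemma 3.6.** *For every $p>0$, these functions satisfy (3.2) with $f=0$, and $\|\phi_n\|_p^p$ tends to the mass of the profile.*

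*Proof.* By Weyl's theorem, $(j\gamma,\sqrt2j^2)$ is equidistributed in $H\times\mathbb T$. The function $\phi_n^{\rm o}$ is bounded, and $\phi^{\rm c}_{n,u}$ is supported on a bounded number of indices. This gives the limit of $\|\phi_n\|_p^p$.

As in Section 3.1.3, we may assume that $(j_m/n,j_m\gamma,u_m)\to(S_m,Y_m,U_m)$ a.s. For an integer $q\ne0$ and variables $|z_i|\le1$ independent of $j_m$,
$$\mathbb E\Big|\frac1n\sum_{i=1}^nz_ie\big(q\sqrt2(i-j_m)^2\big)\Big|^2\le\frac1{n^2}\sum_{i,i'=1}^n\min\Big(1,\frac1{n\operatorname{dist}(2q\sqrt2(i-i'),\mathbb Z)}\Big)\to0,$$
because the multiples of $2q\sqrt2$ are equidistributed modulo $1$. Consider the empirical measure of the points
$$\big(i/n,\ i\gamma,\ (\sqrt2(i-j_m)^2)_{m\le d}\big),\qquad 1\le i\le n .$$
Testing against intervals in the first coordinate and characters in the others, we see that it converges in probability to the uniform measure on $[0,1]\times H\times\mathbb T^d$. Since $\psi$ is bounded and continuous off $\{x=0\}\cup\{x=A\}$, it follows that
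$$\frac1n\sum_{i=1}^n\Big|\sum_m\zeta_m\phi^{\rm o}_{n,u_m}(i-j_m)\Big|^p\xrightarrow{\mathbb P}\mathbb E^*\Big|\sum_m\zeta_m\psi_m\Big|^p .$$

Adding $\phi_n^{\rm c}$ changes one block of $k+1$ indices for each pair $(m,z)$. The numbers $S_m+\theta_z$ are a.s. distinct and different from $0$ and $1$. So, for large $n$, the blocks are disjoint and each lies inside or outside $\{1,\dots,n\}$. The block $(m,z)$ adds $|\zeta_m|^p\pi_z(U_m)\mathbf 1_{\{0\le S_m+\theta_z\le1\}}+o(1)$ to the average. This proves (3.2). ∎

#### 3.4.3 Part (iii)

Call a simple profile *admissible* if it is centred, has mass $1$, and $\psi$ and all $\pi_z$ vanish at $u\in\{0,1\}$.

*Approximation.* We show that the variable $\mathcal V$ of any centred profile of mass at most $1$ is a limit in probability of those of admissible profiles.

Approximate $\psi$ in $L^p$ by continuous functions vanishing at $u\in\{0,1\}$, and subtract their averages over $(y,\xi)$. By Lemma 3.2, the second term of (2.2) converges. Next, partition $[0,A]$ into intervals $I_z$ of length at most $\delta$, with midpoints $\theta_z$. Approximate $\Pi(u,I_z)$ in $L^1(du)$ by continuous $\pi_z\geq0$ vanishing at $0$ and $1$, with total error at most $\delta$. This changes $\Pi(u,[-s,1-s])$ by $O(\delta)$ in $L^1(du\,ds)$, so the first term of (2.2) converges too.

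The masses also converge. After multiplication by factors tending to $1$, they are at most $1$. To make them equal to $1$, add $c\,\pi(u)\delta_{A/2}$ to $\Pi$, where $0\le c\le1$ and $\pi$ is a continuous probability density supported in $(0,\delta)$. The added Poisson sum tends to $0$ in probability, since
$$\iint1\wedge(|x|^p\pi(u))\,du\,\nu(dx)\le\int\delta\wedge|x|^p\,\nu(dx)\to0\quad\text{as }\delta\to0 .$$

*Inverting the difference operator.* Fix an admissible profile and the functions $\phi_n$ of Section 3.4.2. We construct $\Phi_n\in\mathcal C$ with
$$\|\nabla_n\Phi_n-\phi_n\|_\infty\to0,\qquad\|\Phi_n\|_\infty=o(n^k). \tag{3.12}$$
The part $\phi_n^{\rm c}$ is obtained by applying $\nabla_n$ to the function whose value at $(j+u)/n$ is $\sum_z(n\pi_z(u)/\varsigma)^{1/p}\mathbf 1_{\{j=\lfloor n\theta_z\rfloor\}}$. This function is $O(n^{1/p})=o(n^k)$, because $p>1$.

For $\phi^{\rm o}_n$, equidistribution, centring and uniform continuity give
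$$\sup_{u,J}\Big|\sum_{j\le J}\phi^{\rm o}_{n,u}(j)\Big|=o(n).$$
By partial summation, $n^{-1}\sum_j(j/n)^r\phi^{\rm o}_{n,u}(j)\to0$ uniformly in $u$ for $0\le r<k$. Subtract from $\phi^{\rm o}_{n,u}$ its orthogonal projection onto the polynomials of degree less than $k$ on $\{0,\dots,nA-1\}$. This projection tends to $0$ uniformly, since the normalised Gram matrices of the functions $(j/n)^r$ have an invertible limit.

The corrected sequence has $k$ vanishing moments, so its $k$-fold partial sum vanishes outside $\{0,\dots,nA-1\}$. Its first partial sum is $o(n)$, so the $k$-fold one is $o(n^k)$.

Let $\Phi_n((j+u)/n)$ be the sum of this $k$-fold partial sum and the function found for $\phi^{\rm c}_n$. Both are continuous in $u$ and vanish at $u\in\{0,1\}$. Hence $\Phi_n\in\mathcal C$, and (3.12) holds.

*Baire's theorem.* For $g\in\mathcal C\setminus\{0\}$, let $\mathcal L_n(g)$ be the law of $(L,V_n/a_n^*)$. By Lemma 3.2, it depends continuously on $g$. Let $\mathcal K$ be the set of laws of $(L,\mathcal V)$ over all centred profiles of mass at most $1$. Fix a metric for weak convergence. For $P\in\mathcal K$ and $r\in\mathbb N$, the set
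$$O_{P,r}=\bigcup_{n\ge r}\{g\ne0:\operatorname{dist}(\mathcal L_n(g),P)<1/r\}$$
is open. We show that it is dense.

Choose an admissible profile whose law $P'$ satisfies $\operatorname{dist}(P',P)<1/r$, and let $g^0\in C_c^\infty((0,A))$. By (3.12) there are $\varepsilon_n>0$ with $\varepsilon_nn^k\to\infty$ and $\varepsilon_n\|\Phi_n\|_\infty\to0$. Then $g^{[n]}=g^0+\varepsilon_n\Phi_n\to g^0$ in $\mathcal C$. Since $\nabla_ng^0=O(n^{-k})$, we also have $\varepsilon_n^{-1}\nabla_ng^{[n]}-\phi_n\to0$ uniformly. As $\|\phi_n\|_p\to1$, Lemmas 3.6 and 3.4 apply with $\tilde\phi_n=\nabla_ng^{[n]}/\|\nabla_ng^{[n]}\|_p$. They give $\mathcal L_n(g^{[n]})\to P'$. Thus $g^{[n]}\in O_{P,r}$ for large $n$, and $O_{P,r}$ is dense.

Intersect these sets over all $r$ and all $P$ in a countable dense subset of $\mathcal K$. The intersection is a dense $G_\delta$. For each $g$ in it, every element of $\mathcal K$ is a cluster point of $(\mathcal L_n(g))$. Since $V_n$ is a function of $L$, convergence in law jointly with $L$ is stable convergence. ∎

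### 3.5 Proofs of Corollary 2.4 and the examples

*Proof of Corollary 2.4.* Assumption (G) holds for large $A>\theta_l$. Take $a_n=n^{-\alpha p}$ in (i) and $a_n=n^{-\alpha p}\log n$ in (ii). In both cases $\lambda_n\to0$. By (3.1), $\phi_n\to0$ off the points $\theta_z$. It remains to verify (2.1) and to find the limit of $\Sigma_n$; then (J) holds and Theorem 2.2(ii) applies.

Fix a small $\delta>0$ and put
$$f_{n,z}(x)=a_n^{-1/p}g_n(\theta_z+x/n)\mathbf 1_{\{|x|\le\delta n\}},\qquad m_{n,z}(u)=\sum_{j\in\mathbb Z}|f_{n,z}(j+u-n\theta_z)|^p .$$
Thus $m_{n,z}(u)$ is the mass that $\Sigma_n(u,\cdot)$ receives from the points $(j+u)/n$ within $\delta$ of $\theta_z$. By (3.1), all other points contribute $O(\lambda_n^p)\to0$. By (B) and (3.1),
$$|f_{n,z}(x)|\le Ca_n^{-1/p}n^{-\alpha_z}\Big(\mathbf 1_{\{|x|\le2k\}}\sum_{j=0}^k|x-j|^{\alpha_z}+\mathbf 1_{\{2k<|x|\le\delta n\}}|x|^{\alpha_z-k}\Big)\quad\text{a.e.} \tag{3.13}$$
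Hence $a_n\int_0^1m_{n,z}\,du$ is $O(n^{-\alpha_zp})$, $O(n^{1-kp}\log n)$ or $O(n^{1-kp})$, according as $\alpha_z$ is smaller than, equal to or greater than $k-1/p$. This proves (2.1), and shows that $m_{n,z}\to0$ in $L^1(du)$ for $z\notin\mathcal A$.

Let $z\in\mathcal A$. In case (i), $f_{n,z}\to c_zh_{k,z}$ a.e., and hence in $L^p(\mathbb R)$ by (3.13). Periodisation is a contraction from $L^1(\mathbb R)$ to $L^1(\mathbb T)$, and translation is continuous on $L^1(\mathbb T)$. Therefore
$$m_{n,z}(u)\to|c_z|^p\sum_{r\in\mathbb Z}|h_{k,z}(r+u-\eta_z)|^p\quad\text{in }L^1(du).$$
Since $\delta$ is arbitrary, $\Sigma_n(U_1,\cdot)$ converges in probability to the measure with these masses at the points $\theta_z$, $z\in\mathcal A$. This gives (1.2).

In case (ii), the range $|x|\le2k$ contributes $O(1/\log n)$ to $m_{n,z}$ in $L^1(du)$. For $2k<|x|\le\delta n$, with $x>0$ if $z=0$, formula (3.1) gives
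$$|f_{n,z}(x)|^p=\frac{|c_zq_{k,\alpha}|^p+o_\delta(1)}{|x'|\log n}\qquad\text{for some }x'\in[x-k,x],$$
where $o_\delta(1)\to0$ uniformly as $\delta\to0$. Sum the harmonic series, and let $n\to\infty$ and then $\delta\to0$. We obtain
$$\Sigma_n(U_1,\cdot)\xrightarrow{\mathbb P}\sum_{z\in\mathcal A}(1+\mathbf 1_{\{z\ge1\}})|c_zq_{k,\alpha}|^p\delta_{\theta_z}.$$
The resulting stable limit is $\mathcal F$-measurable, so (1.3) holds in probability. ∎

*Proof of Example 2.5.* Let $n=3^r$ and $a_n=2^{r(1-p)}$. Let $C_r$ be the set of the $2^r$ integers $j$ for which $[j/n,(j+1)/n]$ is a Cantor interval of level $r$. No two of them are consecutive. By self-similarity,
$$g_n((j+u)/n)=2^{-r}\big(g(u)\mathbf 1_{\{j\in C_r\}}+(1-g(u))\mathbf 1_{\{j-1\in C_r\}}\big).$$
So (2.1) holds along this subsequence, and $\phi_n$ vanishes outside a set of measure $2(2/3)^r$. Moreover $\Sigma_n(u,\cdot)\to(g(u)^p+(1-g(u))^p)\mu_C$. Theorem 2.2(ii) gives the claim. ∎

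*Proof of Example 2.6.* Let $A=1$, $n=2^r$ and $a_n=n^{1-\alpha p}$, so that $\phi_n=n^\alpha g_n$. For $1\le j<n$, the terms of $g$ with $i\ge r$ cancel in $g_n((j+u)/n)$. Substituting $q=r-i$ in the other terms gives
$$\phi_{n,u}(j)=\Psi(u,j)+O(2^{-r(1-\alpha)}).$$
For $j\in\{0,n\}$, the values $\phi_{n,u}(j)$ are bounded, because $g$ is $\alpha$-Hölder continuous. For all other $j$ they vanish. Hence $\|\phi_n-\phi_n^{\rm o}\|_p\to0$, where $\phi_n^{\rm o}$ belongs to the simple profile with $\Pi=0$, $\gamma=1$ and $\psi=\mathbf 1_{[0,1]}(x)\Psi(u,y)$. Lemmas 3.6 and 3.4 give the convergence.

Finally, $\int_H(-1)^y\Psi(u,y)\,dy=2^{1+\alpha}\sin(\pi u)$. So $\bar\psi=\psi\neq0$, and by Lemma 3.5 the limit is not a jump sum. ∎
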